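# On the Limits of Higher-Order Newton Steps for Grasping Force Optimization and Max-Det Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—For the max-det formulation of grasping force optimization, Liu, Xu, and Li showed that one Newton step reduces the Riemannian gradient norm from $d<1$ to at most $d^2$. We determine how far this can be improved by reusing the factorization of that step for $m$ linear solves. For $d\le1/\sqrt2$, the unit Taylor step of degree $m$ along the affine-scaling trajectory has error $O(m^{-3/2}(\sqrt2\,d)^{m+1})$ on every max-det problem, with an absolute constant. For each fixed $d$, a two-fingered grasp attains this order in $m$. For $1/\sqrt2<d<1$, its steps of all large degrees violate the friction constraints. The proof shows that the inverse gradient map is holomorphic on a complex ball of radius $1/\sqrt2$, which is best possible. The general inverse function theorem gives $3-2\sqrt2$. Finally, for max-det problems of unrestricted size and every $0<d<1$, we find the best worst-case convergence factor per solve among all deterministic methods that access the constraints only through these solves. It equals $d/(2\sqrt2)+O(d^2)$.**

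***Index Terms*—Affine-scaling trajectory, grasping force optimization, lower bounds, max-det problem, Newton algorithm, radius of convergence.**

## I. Introduction

OPTIMAL finger forces must be recomputed at every sampling instant while a robotic hand manipulates an object. Each computation minimizes a convex cost over the friction cones, and it normally starts near the optimum. The accuracy obtainable from one matrix factorization is therefore a natural measure of an algorithm, both for this task and for determinant maximization in general.

Buss *et al.* [2], [3] expressed the friction cones by positive definite matrices. Han *et al.* [4] cast the problem as a max-det program, and Helmke *et al.* [5] gave quadratically convergent algorithms. Building on the affine-scaling vector fields of Faybusovich [6], Liu, Xu, and Li [1, Th. 4] proved that a full Newton step satisfies

$$d_2(P_{k+1})\le d_2(P_k)^2, \tag{1}$$

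where $d_2$ is the Riemannian norm of the constrained gradient. The counterpart for linear programs is due to Roos and Vial [7], and Hildebrand [8] optimized a single step for self-concordant functions. The continuous Newton flow is also integrated explicitly in [1].

The Newton step is the Taylor polynomial of degree one of this flow, suitably parametrized. Each further coefficient costs one solve with the same matrix. Such steps are classical [9], and they have long been used in interior point methods [10], [11]. Recent work treats the ramification of semidefinite central paths at their endpoint [12]. For linear programs, the complex branch locus of the analytic center is described by the entropic discriminant [13]. As for the size of the region of convergence, the inverse function theorem under Smale's $\gamma$-condition [14], [15] covers $d_2<3-2\sqrt2\approx0.17$. We know of no sharp radius in this literature, even for linear programs.

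Without equality constraints, the step of degree $m$ reduces $d_2$ from $d$ to at most $d^{m+1}$ for all $d<1$. Since constraints do no harm in (1), one might expect the same at every degree. We show that this is false and find the correct statement. First, we prove that the exact threshold is $d=1/\sqrt2$. Second, we determine the worst-case error of the step of degree $m$ up to a factor independent of $m$. Third, we construct grasps that attain these limits, and we approach them with the three-fingered grasp simulated in [1], under other loads and weights. Finally, we find the optimal rate of arbitrary deterministic methods that use one factorization, on problems of unrestricted size.

Sections II and III define the problem and the steps. Section IV proves two matrix inequalities, which Section V applies to convergence. Sections VI and VII contain the lower bounds, and Section VIII lists open questions.

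## II. The Max-Det Problem and Its Trajectory

Following [5], a point contact with tangential forces $x_{i,1},x_{i,2}$, normal force $x_{i,3}$, and friction coefficient $\mu$ is represented by

$$P_i=\begin{bmatrix}\mu x_{i,3}+x_{i,1}&x_{i,2}\\ x_{i,2}&\mu x_{i,3}-x_{i,1}\end{bmatrix}>0. \tag{2}$$

For a soft finger, the off-diagonal entry also has an imaginary part, proportional to the moment about the normal. The hand is described by $P=\operatorname{diag}(P_1,\dots,P_k)$. We allow real symmetric or Hermitian blocks of any size, and any number of linearly independent constraints.

*Problem 1: Max-Det Problem:* Minimize $\Phi(P)=\operatorname{Tr}(CP)-\log\det P$ on

$$\Omega=\{P>0\mid \operatorname{Tr}(B_iP)=f_i\ \text{for all } i\}.$$

Let $T=\{\xi\mid\operatorname{Tr}(B_i\xi)=0\text{ for all }i\}$, and let $\pi$ be the orthogonal projection onto $T$. The Riemannian norm is $\|\xi\|_P=\|P^{-1/2}\xi P^{-1/2}\|_F$. By [1, Prop. 2], the constrained gradient has norm

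$$d_2(P)=\min_{Y\in C+T^\perp}\|P^{1/2}YP^{1/2}-I\|_F. \tag{3}$$

The optimum $P^*$ is characterized by $\pi((P^*)^{-1})=\pi(C)$. With $\tau=1-e^{-t}$, the flow [1, eq. (49)] starting at $P$ reads

$$\pi(P(\tau)^{-1})=(1-\tau)\pi(P^{-1})+\tau\pi(C). \tag{4}$$

These notions are invariant under congruence, so *we scale the starting point to $P=I$*. Assume $0<d=d_2(I)<1$ and put

$$D=\pi(I-C)/d,\qquad \|D\|_F=1.$$

For a matrix $U$ with $I+U$ invertible, write

$$S=(I+U)^{-1},\qquad W=I-S=SU,\qquad \Psi(U)=\pi(W).$$

With $z=d\tau$ and $P(\tau)=I+U(z)$, equation (4) becomes

$$\Psi(U(z))=zD,\qquad U(z)\in T,\qquad P^*=I+U(d). \tag{5}$$

The following standard facts let us measure errors by the distance to $P^*$.

*Lemma 1:* The optimum exists, and the vector $\lambda$ of eigenvalues of $P^*-I$ satisfies

$$\sum_i\frac{\lambda_i^2}{1+\lambda_i}\le d\,\|\lambda\|. \tag{6}$$

Every vector with entries $\lambda_i>-1$ that satisfies (6) obeys

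$$\|\lambda\|\le\frac d{1-d},\qquad 1-d\le1+\lambda_i\le\frac1{1-d}. \tag{7}$$

Let $X\in I+T$ and $e=\|X-P^*\|_F$. If $e<1-d$, then $X\in\Omega$ and $d_2(X)\le e/(1-d)$. If $X\in\Omega$ and $d_2(X)\le1/4$, then $e\le2d_2(X)/(1-d)$.

*Proof:* We may replace $C$ by $I-dD>0$, so the optimum exists. Pairing (5) with $U(d)$ gives (6). Its left side is at least $\|\lambda\|^2/(1+\|\lambda\|)$, which gives the first bound in (7). Each term of (6) is then at most $d^2/(1-d)$, which gives the second.

The matrix $(P^*)^{-1/2}X(P^*)^{-1/2}-I$ has Frobenius norm at most $e/(1-d)$. If this is below one, then $X>0$, and $Y=(P^*)^{-1}$ in (3) bounds $d_2(X)$. Conversely, (7) applied at $X$ gives $\|P^*-X\|_X\le\frac43d_2(X)\le\frac13$. Hence $X\le\frac32P^*$, and the last claim follows. □

## III. Higher-Order Steps With One Factorization

Write $U(z)=\sum_{j\ge1}U_jz^j$, and expand $W$ likewise. Comparing coefficients in (5) and in $W=U-UW$ gives the following recursion.

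*Algorithm 1: Taylor Step of Degree $m$:* Set $U_1=W_1=D$. For $j=2,\dots,m$, compute

$$R_j=\sum_{l=1}^{j-1}U_lW_{j-l},\qquad U_j=\pi(R_j),\qquad W_j=U_j-R_j.$$

Output $P^{[m]}=I+\sum_{j=1}^m d^jU_j$.

Counting $D$, the algorithm evaluates $\pi$ exactly $m$ times. In the original coordinates, each evaluation is a solve with the same matrix $\Gamma_{ij}=\operatorname{Tr}(B_iPB_jP)$. The case $m=1$ is the Newton step of (1). We denote the error by

$$e_m=\|P^{[m]}-P^*\|_F.$$

*Remark 1:* Without equality constraints, $U_j=D^j$, and (3) gives $d_2(P^{[m]})=\|(dD)^{m+1}\|_F\le d^{m+1}$.

## IV. Two Matrix Inequalities

From now on, $r=1/\sqrt2$ and $\mathrm i=\sqrt{-1}$. For complex matrices, $A^H$ is the conjugate transpose, $\langle A,B\rangle=\operatorname{Tr}(A^HB)$, and $\|A\|_2$ is the largest singular value. The next inequality is our main tool. It does not require $W$ to be normal.

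*Lemma 2:* Let $W$ be a complex matrix with $\rho=\|W\|_2\le r$, and let $U=W(I-W)^{-1}$. Then

$$|\langle U,W\rangle|\ge\|W\|_2\,\|U\|_F. \tag{8}$$

*Proof:* By continuity, assume that $W$ is invertible. Take a singular value decomposition $W=Q_1\Sigma Q_2^H$ with $\rho=\sigma_1\ge\sigma_2\ge\cdots$, and put $Q=Q_2^HQ_1$. Then $U=Q_1\hat UQ_2^H$, where $\hat U=(I-\Sigma Q)^{-1}\Sigma$. With $M=(I-\Sigma^2)^{-1}$, consider the usual matrix Möbius transform

$$Y=M^{1/2}(Q-\Sigma)(I-\Sigma Q)^{-1}M^{-1/2}.$$

It is unitary, because

$$(Q-\Sigma)^HM(Q-\Sigma)-(I-\Sigma Q)^HM(I-\Sigma Q)=Q^HQ-I=0.$$

The resolvent identity gives $\hat U=\Sigma M+\Sigma M^{1/2}YM^{1/2}\Sigma$. Put

$$\ell_i=\frac{\sigma_i^2}{1-\sigma_i^2},\qquad g_i=1+\sigma_iY_{ii}.$$

Then $\hat U_{ii}=\ell_ig_i/\sigma_i$, and $|\hat U_{ij}|^2=\ell_i\ell_j|Y_{ij}|^2$ for $i\ne j$. Since $\langle W,U\rangle=\sum_i\ell_ig_i$, we obtain

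$$|\langle U,W\rangle|^2-\rho^2\|U\|_F^2=\sum_{i<j}\ell_i\ell_jb_{ij}-\sum_{j\ge2}\ell_1\ell_j\theta_j|g_j|^2, \tag{9}$$

where

$$b_{ij}=2\operatorname{Re}(g_i\bar g_j)-\rho^2(|Y_{ij}|^2+|Y_{ji}|^2),\qquad \theta_j=\frac{(1-\rho^2)(\rho^2-\sigma_j^2)}{\rho^2(1-\sigma_j^2)}\ge0.$$

It suffices to prove $b_{ij}\ge\theta_j|g_j|^2$ for all $i<j$. Note that

$$(1-\theta_j)(1-\sigma_j^2)=\rho^2+\frac{\sigma_j^2(1-2\rho^2)}{\rho^2}\ge\rho^2. \tag{10}$$

Let $t=\max(|Y_{ii}|,|Y_{jj}|)$. As $Y$ is unitary, both $|Y_{ij}|^2$ and $|Y_{ji}|^2$ are at most $1-t^2$. From $|g_i-1|\le\rho t$ and $|g_j-1|\le\sigma_jt$ we get

$$2\operatorname{Re}(g_i\bar g_j)\ge2\operatorname{Re}g_j-2\rho t|g_j|\ge|g_j|^2+1-\sigma_j^2t^2-2\rho t|g_j|.$$

Minimizing a quadratic in $|g_j|$ now yields

$$b_{ij}-\theta_j|g_j|^2\ge(1-t^2)(1-2\rho^2)+t^2\Big(1-\sigma_j^2-\frac{\rho^2}{1-\theta_j}\Big).$$

Both terms are nonnegative, by $\rho\le r$ and (10). □

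*Lemma 3:* For complex matrices $V$, $W$, and $S=I-W$,

$$\operatorname{Re}\langle V,SVS\rangle\ge\big(\tfrac12-\|W\|_2^2\big)\|V\|_F^2.$$

*Proof:* Put $A=WV$ and $B=VW^H$. Then $\langle V,SVS\rangle=\langle V-B,V-A\rangle$. Twice its real part equals

$$\|V-A-B\|_F^2+\|V\|_F^2-\|A\|_F^2-\|B\|_F^2,$$

and both $\|A\|_F$ and $\|B\|_F$ are at most $\|W\|_2\|V\|_F$. □

## V. Convergence Analysis

Extend $\pi$ to the orthogonal projection of the complex matrices onto $T_c=T+\mathrm iT$.

*Theorem 1:* For every real subspace $T$ of Hermitian matrices, the local inverse of $\Psi$ at $0$ extends holomorphically to the ball $\{Z\in T_c\mid\|Z\|_F<r\}$. On this ball, $U=\Psi^{-1}(Z)$ satisfies

$$\|W\|_2\le\|Z\|_F,\qquad \|U\|_F\le\frac{\|Z\|_F}{1-\|Z\|_F}. \tag{11}$$

*Proof:* Consider the bounded convex open set

$$\mathcal B=\{U\in T_c\mid\|U-I\|_2<\sqrt2\},$$

which contains $0$. On its closure, $I+U=2I+(U-I)$ is invertible. The condition $\|W\|_2<r$ means $2U^HU<(I+U)^H(I+U)$, which is the same as $(U-I)^H(U-I)<2I$. Thus $\|W\|_2<r$ on $\mathcal B$, and $\|W\|_2=r$ on its boundary.

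The derivative of $\Psi$ is the operator

$$\mathcal HV=\pi(SVS),\qquad V\in T_c.$$

By Lemma 3, $\operatorname{Re}\langle V,\mathcal HV\rangle>0$ on $\mathcal B$ for $V\ne0$. Hence $\mathcal H$ is invertible, and integration along segments shows that $\Psi$ is injective on $\mathcal B$. So $\Psi$ maps $\mathcal B$ biholomorphically onto an open set.

Since $\langle U,W\rangle=\langle U,\Psi(U)\rangle$, Lemma 2 gives $\|W\|_2\le\|\Psi(U)\|_F$ on the closure of $\mathcal B$. In particular, no boundary point is mapped into the open ball of radius $r$. The intersection of $\Psi(\mathcal B)$ with this ball is therefore open, relatively closed, and nonempty. It is the whole ball.

Finally, $W=(I-W)U$ gives

$$(1-\|W\|_2)\|U\|_F^2\le\operatorname{Re}\langle U,W\rangle\le\|U\|_F\|Z\|_F,$$

which completes (11). □

For real $z\in[0,r)$, injectivity shows that $\Psi^{-1}(zD)$ is Hermitian, and membership in $\mathcal B$ gives $I+U>0$. So this is the trajectory (5). Cauchy's estimate and (11) give

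$$\|U_j\|_F\le(1+\sqrt2)\,2^{j/2}.$$

Thus $P^{[m]}\to P^*$ whenever $d<r$. A study of near equality in these estimates gives the exact order, and also covers $d=r$.

*Theorem 2:* There is an absolute constant $K$ such that, for every instance of Problem 1 with $d\le1/\sqrt2$ and every $m\ge1$,

$$e_m\le K\,m^{-3/2}(\sqrt2\,d)^{m+1}. \tag{12}$$

*Proof:* See the Appendix. □

*Remark 2:* By Lemma 1, if the right side of (12) is at most $1/4$, then $P^{[m]}$ is admissible and $d_2(P^{[m]})\le4e_m$. This is the higher-order form of (1).

## VI. Extremal Grasps

### A. A Two-Fingered Grasp

*Theorem 3:* For every $0<d<1$ there is a two-fingered grasp with a surjective grasp map, bounded $\Omega$, and a starting point with $d_2=d$, for which $U(z)$ has radius of convergence exactly $1/\sqrt2$. Moreover, for all $m\ge1$,

$$e_m\ge\tfrac1{17}\,m^{-3/2}(\sqrt2\,d)^{2\lceil m/2\rceil+1}. \tag{13}$$

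If $d>1/\sqrt2$, then $P^{[m]}$ violates the friction constraints for all sufficiently large $m$.

*Proof:* Place a soft finger at the origin and a point contact at $(1,0,0)$. Give both $\mu=1$, inward normal $(r,0,r)$, and first tangent $(r,0,-r)$.

For an internal force, moment balance about the first axis makes the torsional moment vanish. The two forces must then be opposite and parallel to that axis. So the grasp map has rank $7-1=6$, and by (2),

$$T=\operatorname{span}(D),\qquad D=r\operatorname{diag}(1,0,-1,0).$$

Choose the load for which $P=I$ is admissible, and weight the normal forces by $C=\operatorname{diag}((1-rd)I_2,(1+rd)I_2)$. Then $\pi(I-C)=dD$ and $\Omega=\{I+uD\mid|u|<\sqrt2\}$.

With $U=uD$, equation (5) reads

$$z=\frac{u}{1-u^2/2}. \tag{14}$$

Its solution is

$$u(z)=\frac{\sqrt{1+2z^2}-1}{z}=\sum_{j\ge0}(-1)^ja_jz^{2j+1},\qquad a_j=\frac{2^{-j}}{j+1}\binom{2j}{j},$$

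with branch points at $z=\pm\mathrm ir$.

The Catalan numbers $2^ja_j$ are the moments of the density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$. Hence $a_j=\int x^j\,d\nu$ for a probability measure $\nu$ on $[0,2]$. By analytic continuation, $u(z)=\int z(1+xz^2)^{-1}d\nu$ for all real $z$. With $J=\lceil m/2\rceil$, this gives

$$e_m=\int\frac{x^Jd^{2J+1}}{1+xd^2}\,d\nu\ge\frac{a_Jd^{2J+1}}3. \tag{15}$$

The bound $\binom{2J}J\ge4^J/(2\sqrt J)$ implies $a_J\ge2^J/(4m^{3/2})$, and (13) follows. If $d>r$, then $e_m\to\infty$, whereas $\Omega$ is bounded. □

*Remark 3:* For even $m$, (12) and (13) agree up to an absolute constant. For odd $m$ they differ by a further factor of order $d$. Also, $a_5=21/16$, so $d_2(P^{[10]})/d^{11}\to21/16$ as $d\to0$. The inequality of Remark 1 therefore fails under constraints, even arbitrarily close to the optimum.

### B. The Three-Fingered Grasp of a Sphere

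The simulations in [1] use three equally spaced point contacts on a great circle, with $\mu=0.5$. Take the first tangents along the circle. Then $T$ is spanned by the three pairwise squeezes $E^{(i)}$. The squeeze $E^{(i)}$ has block $\operatorname{diag}(1,\beta)$ at finger $i$ and block $\operatorname{diag}(\beta,1)$ at finger $i+1$ (cyclically), where

$$\beta=\frac{\sqrt3\mu-1}{\sqrt3\mu+1}.$$

*Proposition 1:* Let $0<\mu<1/\sqrt3$ and $0<d<1$. This grasp admits a family of loads, weights $C>0$, and starting points with $d_2=d$, along which the radius of convergence of $U(z)$ tends to $1/\sqrt2$. For each $m$, the error $e_m$ tends to its value in (15).

*Proof:* Here $-1<\beta<0$. Start at

$$P=\operatorname{diag}\big(\operatorname{diag}(1,-\beta),\ \epsilon^{-1}I_2,\ \epsilon I_2\big),$$

which determines the load. Scale $P$ to $I$, let $D_\epsilon$ be the normalized image of $E^{(1)}$, and choose the scaled weight $I-dD_\epsilon$. As $\epsilon\to0$, $D_\epsilon$ tends to $D_0=r\operatorname{diag}(1,-1,0,0,0,0)$. The scaled space $T_\epsilon$ tends to the span of $D_0$ and the diagonal matrices of the third block. The limiting trajectory is $u(z)D_0$, with $u$ as in (14). The Taylor coefficients and the optimum depend continuously on $(T,D)$, which proves the claim on $e_m$.

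Now prescribe $u=\langle D_\epsilon,U\rangle$ and solve $\Psi(U)=zD_\epsilon$ for $(U,z)$. At $\epsilon=0$, the derivative of $\Psi$ in the directions of the third block is the identity. The implicit function theorem thus gives holomorphic functions $z_\epsilon(u)$ on a fixed convex neighborhood $\mathcal N$ of the segment $[0,\mathrm i\sqrt2]$, converging uniformly to (14).

Given $R>r$, shrink $\mathcal N$ so that $|z_\epsilon|<R$ there for small $\epsilon$. If $U(z)$ were holomorphic for $|z|<R$, the identity $\langle D_\epsilon,U(z_\epsilon(u))\rangle=u$ would extend from a neighborhood of $0$ to $\mathcal N$. Then $z_\epsilon'$ would have no zero in $\mathcal N$. By Hurwitz's theorem, however, it has a zero near $\mathrm i\sqrt2$. Together with Theorem 1, this proves the claim on the radius. □

### C. Expansion in the Load

The same constant governs extrapolation of the optimal forces when the load changes.

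*Corollary 1:* Suppose that $P^*(f)$ exists, and evaluate $\Gamma$ there. Then $P^*(f+\delta f)$ extends holomorphically to the complex ellipsoid $\delta f^H\Gamma^{-1}\delta f<1/2$. The number $1/2$ cannot be increased for the grasp of Section VI-B with $\mu=1/\sqrt3$, $C=I$, and $f=0$.

*Proof:* Scale $P^*(f)$ to $I$. Let $Z$ be the combination of the $B_i$ with $\operatorname{Tr}(B_iZ)=-\delta f_i$. Then $\|Z\|_F^2=\delta f^H\Gamma^{-1}\delta f$. For the new optimum $X$, put $U=X^{-1}-I$, so that $W=I-X$. Optimality says that $U\in T^\perp$. Force balance says that the projection of $W$ onto $T^\perp$ is $Z$. Theorem 1 applies with $T^\perp$ in place of $T$.

In the stated grasp, $\beta=0$ and $P^*(0)=I$. Write $E^{(1)}=p_++p_-$ as a sum of two coordinate projections. Then $D=r(p_+-p_-)$ lies in $T^\perp$. For $Z=zD$, the solution is $U=uD$ with $u$ given by (14), and $X$ has branch points at $z=\pm\mathrm ir$. □

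## VII. A Lower Bound for Arbitrary Methods

Other ways of using the factorization can beat the Taylor step, and we now determine by how much. A *fixed-metric method* is a deterministic procedure that is given $C$ and the starting point $I$. It evaluates $\pi$ at $m$ adaptively chosen matrices and then outputs a matrix $X$. It has no other access to $T$, but all other computation is free. Algorithm 1 is such a method. So is the Euclidean gradient algorithm of [1] started at $I$, with any line search.

Let $\mathcal E_m(d)$ be the infimum, over these methods, of the worst-case error $\|X-P^*\|_F$. The worst case is over real symmetric instances of all sizes with $d_2(I)\le d$. The size must be unrestricted, since for a fixed hand finitely many evaluations reveal $\pi$. Define

$$\kappa(d)=\sup_\lambda\frac{1+\max_i\lambda_i}{1+\min_i\lambda_i},\qquad q(d)=\frac{\sqrt{\kappa(d)}-1}{\sqrt{\kappa(d)}+1},$$

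where $\lambda$ ranges over all finite vectors with entries above $-1$ that satisfy (6). By (7), $\kappa(d)$ is finite.

*Theorem 4:* For every $0<d<1$,

$$\lim_{m\to\infty}\mathcal E_m(d)^{1/m}=q(d).$$

As $d\to0$, $q(d)=d/(2\sqrt2)+O(d^2)$.

*Proof:* We have $\max\lambda_i-\min\lambda_i\le\sqrt2\|\lambda\|$, with equality for $\lambda=(a,-a)$. With (6) and (7), this gives $\kappa(d)=1+\sqrt2d+O(d^2)$, and the expansion follows.

*Lower bound.* We embed the resisting oracle and tridiagonal chain of [16], [17] in the determinant. Take $\lambda\in\mathbb R^N$ with largest entry $\lambda_1$, smallest entry $\lambda_2<\lambda_1$, and

$$d_0=\frac1{\|\lambda\|}\sum_i\frac{\lambda_i^2}{1+\lambda_i}<d.$$

Such vectors approach the supremum $\kappa(d)$, since shrinking $\lambda$ strictly decreases $d_0$.

Put $J=m+3$ and work in $\mathbb R^N\oplus\mathbb R^{4m+10}$. Let $b_1,b_2$ be the first two coordinate vectors, and let $v_0,w_0,\dots,v_J,w_J$ be orthonormal vectors in the second summand. With $x\vee y=xy^T+yx^T$, define the orthonormal matrices

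$$V_0=\frac{\operatorname{diag}(\lambda)\oplus0}{\|\lambda\|},\qquad V_j=\frac{b_1\vee(v_{j-1}+v_j)+b_2\vee(w_{j-1}-w_j)}{2\sqrt2}\quad(1\le j\le J).$$

Let $T$ be their span, and let $C=I-d_0V_0-\epsilon V_1$, where $\epsilon>0$ and $d_0^2+\epsilon^2\le d^2$.

Write $P^*=I+tV_0+\sum_{j=1}^Jy_jV_j$, and denote its upper right block by $B$. The rows of $B$ are orthogonal. By the Schur complement formula, the upper left block of $(P^*)^{-1}$ is a diagonal matrix $\operatorname{diag}(s)$, and its upper right block is $-\operatorname{diag}(s)B$. Pairing the optimality condition with $V_j$ gives

$$2(s_1+s_2)y_j-(s_2-s_1)(y_{j-1}+y_{j+1})=4\epsilon\,\delta_{j1},\qquad y_0=y_{J+1}=0. \tag{16}$$

For $\epsilon=0$, the optimum is $I+\|\lambda\|V_0$. Let $\Delta$ be the difference of the two optima. Subtracting their optimality conditions, pairing with $\Delta$, and using (7) gives $(1-d)^2\|\Delta\|_F^2\le\epsilon\|\Delta\|_F$. Hence $s_i\to1/(1+\lambda_i)$ as $\epsilon\to0$, uniformly in $m$. For small $\epsilon$ we thus have $s_2>s_1$. With $\hat q=(\sqrt{s_2}-\sqrt{s_1})/(\sqrt{s_2}+\sqrt{s_1})$, the solution of (16) satisfies

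$$y_J=\frac{4\epsilon}{s_2-s_1}\cdot\frac{\hat q^{-1}-\hat q}{\hat q^{-J-1}-\hat q^{J+1}}\ge\frac{4\epsilon(1-\hat q^2)}{s_2-s_1}\,\hat q^{\,J}. \tag{17}$$

Fix $v_0,w_0,v_1,w_1$ in advance, which fixes $C$. Let $A_1,\dots,A_m$ be the queries and $A_{m+1}$ the output. After seeing $A_i$, choose $v_{i+1},w_{i+1}$ orthogonal to the earlier vectors and to $A_lb_1,A_lb_2$ for all $l\le i$. Choose $v_J,w_J$ last, in the same way. The dimension allows these choices.

Then $\langle A_i,V_j\rangle=0$ for $j\ge i+2$. So each answer $\pi(A_i)$ depends only on vectors already chosen, and the output is orthogonal to $V_J$. Its error is at least $y_J$. In (17), take $m$th roots and let $m\to\infty$. Then let $\epsilon\to0$ and take the supremum over $\lambda$. This gives $\liminf\mathcal E_m(d)^{1/m}\ge q(d)$.

*Upper bound.* On the sublevel set $\Phi(X)\le\Phi(I)$, the eigenvalues $\lambda$ of $X-I$ satisfy

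$$\|\lambda\|-\log(1+\|\lambda\|)\le\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le d\|\lambda\|.$$

Thus $\|X-I\|_F$ and $\|X^{-1}\|_2$ are bounded in terms of $d$. The Hessian is bounded above and below there, and it is Lipschitz, with constants depending only on $d$. Steepest descent with exact line search therefore reaches any prescribed error $\delta$ in a number of evaluations depending only on $d$ and $\delta$.

From there, repeat the following cycle: evaluate the gradient, and apply $L$ conjugate gradient steps to the Newton system. A cycle costs $L+1$ evaluations. The system operator is the compression to $T$ of $V\mapsto X^{-1}VX^{-1}$. The latter has eigenvalues $s_is_j$, where $s_i$ now denotes the eigenvalues of $X^{-1}$.

Fix $\eta>0$. The number of $s_i$ outside $[1-\eta,1+\eta]$ is bounded in terms of $d$ and $\eta$. So all but a bounded number of the products lie in $[(1-\eta)\min s_i,\,(1+\eta)\max s_i]$. By interlacing, the same holds for the eigenvalues of the compression. By (6), the endpoints of this interval have ratio at most $\kappa(d)(1+O(\eta+\delta))$.

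Fix $\epsilon>0$ with $q(d)+2\epsilon<1$. As in [18], use a residual polynomial that vanishes at the outlying eigenvalues and whose remaining factor is the Chebyshev polynomial of the interval. For small $\eta$ and $\delta$, the Newton direction is then computed with relative error at most $K_{d,\epsilon}(q(d)+\epsilon)^L$. A cycle multiplies the error by at most a constant times this quantity, plus $O(\delta)$. Choosing $L$ large and then $\delta$ small makes the factor at most $(q(d)+2\epsilon)^{L+1}$. All choices are independent of the size, so $\limsup\mathcal E_m(d)^{1/m}\le q(d)$. □

## VIII. Conclusion

Equality constraints leave the inequality (1) intact, but they do affect its higher-order analogs. They lower the threshold of convergence of the unit Taylor steps from $1$ to $1/\sqrt2$. For fixed $d\le1/\sqrt2$, the worst-case error has order $m^{-3/2}(\sqrt2d)^{m+1}$, and two fingers suffice to attain it. On max-det problems of unrestricted size, the best fixed-metric method converges only geometrically in the worst case. As $d\to0$, its factor is asymptotically one quarter of the Taylor factor. We have not determined the best constant $K$ in (12), or the largest degree up to which $d_2(P^{[m]})\le d^{m+1}$ always holds.

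## Appendix: Proof of Theorem 2

Throughout, $|z|<r$, $u(z)=\langle D,U(z)\rangle$, and $K$ denotes absolute constants. By (11), $\|W\|_2<r$ and $\|U\|_F\le1+\sqrt2$. Differentiating (5) gives

$$U'=\mathcal H^{-1}D,\qquad U''=2\mathcal H^{-1}\pi(SU'SU'S). \tag{18}$$

Hence $|u'|\le\|\mathcal H^{-1}\|$. Also $u'\ne0$, by Lemma 3 and $\overline{u'}=\langle U',\mathcal HU'\rangle$.

*Lemma 4:* For each $\epsilon>0$ there is $M(\epsilon)\ge1$, independent of the instance, with the following property. If $\|\mathcal H(z)^{-1}\|\ge M(\epsilon)$, then for some sign $\varsigma=\pm1$,

$$|z-\mathrm i\varsigma r|\le\epsilon,\qquad \big\|2U''/(u')^3+\mathrm i\varsigma rD\big\|_F\le\epsilon.$$

*Proof:* Take any sequence of instances and points with $\|\mathcal H^{-1}\|\to\infty$. The sizes may vary. It suffices to show that both quantities tend to zero along a subsequence. Matrix errors $o(1)$ are in the Frobenius norm.

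*Step 1.* The numerical range of $S$ lies in the disk $|s-1|\le r$. This disk lies in the sector $|\arg s|\le\pi/4$ and meets its edges only at $w_\pm=(1\pm\mathrm i)/2$.

Suppose that, along a subsequence, the numerical range stays away from one of these points. Then for fixed $\phi$, $c>0$, and $t<1$, we can write $e^{-\mathrm i\phi}S=A+\mathrm iB$ with Hermitian $A\ge cI$ and $\pm B\le tA$. It follows that

$$\operatorname{Re}\big(e^{-2\mathrm i\phi}\langle V,SVS\rangle\big)=\langle V,AVA\rangle-\langle V,BVB\rangle\ge(1-t^2)c^2\|V\|_F^2.$$

This bounds $\mathcal H^{-1}$, a contradiction. Since $1-w_\pm=w_\mp$, there are thus unit vectors $v_\pm$ with $v_\pm^HWv_\pm\to w_\pm$.

*Step 2.* As $\|W\|_2\le|w_\pm|$, we have $Wv_\pm-w_\pm v_\pm\to0$ and $W^Hv_\pm-\bar w_\pm v_\pm\to0$. Hence $v_-^Hv_+\to0$, and we may take the two vectors orthonormal. Put $p_\pm=v_\pm v_\pm^H$, let $\tilde W$ be the compression of $W$ to their orthogonal complement, and let $\tilde U=\tilde W(I-\tilde W)^{-1}$. The map $W\mapsto U$ is Lipschitz in the Frobenius norm for $\|W\|_2\le r$, so

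$$W=w_+p_++w_-p_-+\tilde W+o(1),\qquad U=\mathrm i(p_+-p_-)+\tilde U+o(1).$$

Put $\eta=\|\tilde U\|_F^2$. From $\langle U,W\rangle=z\langle U,D\rangle$ we get

$$1+(1-r)\eta-o(1)\le\operatorname{Re}\langle U,W\rangle\le r\|U\|_F\le1+\eta/4+o(1).$$

Because $1-r>1/4$, this forces $\eta\to0$. Thus $\tilde U,\tilde W\to0$ and $z\langle U,D\rangle\to1$. Near equality in the Cauchy–Schwarz inequality gives, along a subsequence,

$$D=\varsigma r(p_+-p_-)+o(1),\qquad z\to\mathrm i\varsigma r.$$

Then $W=\frac12(p_++p_-)+zD+o(1)$, and (5) implies $\pi(p_++p_-)\to0$.

*Step 3.* Up to $o(1)$, $S$ is a normal matrix with eigenvalues $w_-,w_+,1,\dots,1$. A product of two of these has real part at least $1/2$, except for $w_\pm^2=\pm\mathrm i/2$. By Step 2, $\langle p_\pm,V\rangle\to0$ uniformly over unit matrices $V\in T_c$ orthogonal to $D$. The compression of $\mathcal H$ to this subspace therefore has an inverse of norm at most $2+o(1)$.

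Moreover, $SDS=-\frac{\mathrm i\varsigma r}2(p_++p_-)+o(1)$. So both $\mathcal H$ and its adjoint map $D$ to $o(1)$. Block inversion, with $u'=\langle D,\mathcal H^{-1}D\rangle$, now shows that $|u'|\to\infty$ and that

$$\mathcal H^{-1}/u'-D\langle D,\cdot\rangle\to0$$

in operator norm. By (18), $U''/(u')^3=2\operatorname{Tr}((SD)^3)D+o(1)$. Finally,

$$\operatorname{Tr}((SD)^3)\to\varsigma r^3(w_-^3-w_+^3)=-\mathrm i\varsigma r/4.\qquad\square$$

Lemma 4 with $\epsilon=1/10$, together with (18), has two consequences.

(a) Throughout the disk, $\|U''\|_F\le K(1+|u'|^3)$.

(b) On the part of the disk where $|\operatorname{Im}z|\le1/2$, the norms of $\mathcal H^{-1}$, $U'$, $U''$, and $U'''$ are at most $K$.

*Lemma 5:* For $0\le s<r$,

$$\int_0^{2\pi}\|U''(se^{\mathrm i\phi})\|_F\,d\phi\le K(r-s)^{-1/2}.$$

*Proof:* By (a) and (b), it suffices to bound the integral of $|u'|^3$ for $s>1/2$. We treat the upper semicircle, the lower one being analogous. The function $\psi=(u')^{-2}$ is holomorphic and has no zeros. Set

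$$\delta=M(1/10)^{-2},\qquad\delta'=\min\{\delta/2,\,M(\delta/8)^{-2}\}.$$

By Lemma 4, wherever $|\psi|\le\delta$ in the upper half-disk,

$$|\psi'-\mathrm ir|\le1/10. \tag{19}$$

Call a point of the upper half-disk *bad* if $|\psi|\le\delta'$ there. The other points contribute at most $K$ to the integral. Every bad point is within $\delta/8$ of $\mathrm ir$.

Suppose that a bad point exists, and consider the convex set $\Lambda=\{|z|<r,\ |z-\mathrm ir|\le\delta/4\}$. A segment from the bad point to a point of $\Lambda$ has length at most $3\delta/8$. By (19), $|\psi|$ cannot reach $\delta$ along it. Hence (19) holds on all of $\Lambda$, and so

$$|\psi(z)-\psi(z')|\ge|z-z'|/2,\qquad z,z'\in\Lambda. \tag{20}$$

For bad $z$, the open disk of radius $r-|z|$ about $z$ lies in $\Lambda$. Since $\psi$ has no zero there, (19) and Rouché's theorem give $|\psi(z)|\ge(r-|z|)/2$.

Let $z_1$ minimize $|\psi|$ on the semicircle of radius $s$. If $z$ is a bad point of this semicircle, then $z_1$ is bad too, and (20) gives $|\psi(z)|\ge|z-z_1|/4$. Therefore

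$$|u'(z)|^3\le8\max\{r-s,\,|z-z_1|\}^{-3/2}.$$

The integral of the right side is at most $K(r-s)^{-1/2}$. □

We can now prove Theorem 2. First let $d<r$, and consider

$$F(z)=\frac{U(z)-U(d)}{z-d}=\int_0^1U'(d+t(z-d))\,dt=\sum_{m\ge0}F_mz^m.$$

Its coefficients are $F_m=\sum_{j>m}U_jd^{j-m-1}$, so $e_m=d^{m+1}\|F_m\|_F$.

If $|\operatorname{Im}z|\le1/2$, then $\|F''\|_F\le K$ by (b). Otherwise $|z-d|\ge1/2$, and $\|F''\|_F\le K(1+\|U'\|_F+\|U''\|_F)$. Integrating Lemma 5 radially shows that the circle integrals of $\|U'\|_F$ are at most $K$. Hence $F''$ also satisfies the bound of Lemma 5.

For $m\ge2$, Cauchy's formula on the circle of radius $s=r(1-1/m)$ gives

$$m(m-1)\,s^{m-2}\|F_m\|_F\le Km^{1/2}.$$

Thus $\|F_m\|_F\le Km^{-3/2}r^{-m}$. For $m=1$, this bound follows from (b). This proves (12) for $d<r$. The case $d=r$ follows by letting $d\uparrow r$ with $T$ and $D$ fixed. □
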